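# The Multi-scale Orthogonal Prior at Every Depth: from Two-valued Columns to Haar Measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi-scale orthogonal prior of Xu and Duan generates an $n\times k$ factor matrix by Cholesky whitening of a random matrix with two-valued columns. Its $j$th column has at most $2^j$ distinct values, which is no restriction once $j\ge\log_2 n$. We determine the law of the columns at every depth, up to a vanishing average Euclidean error. Beyond the first few levels, column $j$ is its own standardized two-valued vector with weight $\sqrt{1-j/n}$, plus independent Gaussian noise with weight $\sqrt{j/n}$. This holds jointly for any $o(n)$ columns, and fails for every set of linear size. We deduce which sets of columns are asymptotically Haar distributed, and show that the prior shares no information between levels in a denoising model. The proof also shows that the kernel of an $(n-r)\times n$ matrix with i.i.d. sub-Gaussian entries is close to a uniform subspace throughout the optimal range $r=o(n)$.

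**keywords:** Cholesky Whitening, Gaussian Coupling, Stiefel Manifold, Universality.

## 1 Introduction

Bayesian factor models often require a prior on matrices with orthonormal columns. The usual default is the uniform, or Haar, distribution, obtained by whitening a Gaussian matrix; see Jauch et al. (2021) for computation based on this representation. Xu and Duan (2020) proposed whitening a matrix whose columns take two values each. They showed that column $j$ of the result is constant on the cells generated by the first $j$ bi-partitions, so that a recursive partition appears without a tree.

That property leaves the distribution largely undescribed. It does not say how much the values differ between cells, and the cells soon become singletons. In the brain network application of Xu and Duan, $n=128$ and $k=30$, so the bound $2^j$ is vacuous from the seventh column on. Two questions arise: (i) what does a column at depth $j$ look like, and how does it depend on the other partitions? (ii) at what depth, if any, does the prior become the Haar prior?

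For Gaussian input the whitened matrix is exactly Haar, and its distance from the input was studied by Jiang (2006) and González-Guillén et al. (2018). The weight $\sqrt{1-j/n}$ already occurs in that analysis, which rests on rotational invariance. For non-Gaussian input, the closest work is Nguyen and Vu (2018). They proved joint asymptotic normality of $n^c$ coordinates of one vector, the normal to $n-1$ vectors with i.i.d. sub-Gaussian entries. They remarked that their method extends to kernels of fixed or slowly growing dimension. Häggblom (2026) also compares this normal vector with a Haar vector. For a fixed number of columns, exchangeability of the rows turns such coordinate limits into Euclidean couplings. This route is unavailable for $r\gg\log n$ columns, since $n$ rows cannot approximate a Gaussian law on $\mathbb R^r$.

We answer both questions with one coupling. It covers any $o(n)$ entire columns at arbitrary depths, including the last columns of a square matrix, where whitening is ill-conditioned. It applies to the prior exactly as proposed, with its nearly constant columns, heavy-tailed standardized means and rank constraint.

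## 2 Limiting Law of the Multi-scale Orthogonal Prior

### 2.1 The Prior and Its First Levels

Let $k=k_n\le n$. Independently for $j\in[k]=\{1,\dots,k\}$, draw $a_j,b_j\sim\mathrm{No}(0,1)$ and $p_j\sim\mathrm{Beta}(1,1)$, and collect these parameters in $\vartheta$. Under the law $\Pi_0$, the entries of $X\in\mathbb R^{n\times k}$ are independent given $\vartheta$, with $x_{i,j}=a_j$ with probability $p_j$ and $x_{i,j}=b_j$ otherwise. The prior $\Pi$ is defined by

$$\frac{d\Pi}{d\Pi_0}=\frac{\mathbb I\{\operatorname{rank}X=k\}}{Z_\vartheta},\qquad Z_\vartheta=\Pi_0(\operatorname{rank}X=k\mid\vartheta).$$

Cholesky whitening is Gram–Schmidt orthogonalization. The factor matrix $Q$ therefore has columns $q_j=P_jx_j/\|P_jx_j\|$, where $P_j$ projects onto the orthogonal complement of $x_1,\dots,x_{j-1}$. Dividing a column by its standard deviation does not change $Q$, so we write

$$x_j=\xi_j+\mu_j\mathbf 1 .$$

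The entries of $\xi_j$ have mean zero and variance one under $\Pi_0(\cdot\mid\vartheta)$, and they encode the $j$th bi-partition. The $\mu_j$ are i.i.d. with unbounded support. Put $\Xi=(\xi_1\cdots\xi_k)$. A set in a subscript selects columns, and $\|\cdot\|$ is the Euclidean or operator norm.

Fixed levels are elementary. The vectors $\mathbf 1,\xi_1,\dots,\xi_j$, divided by $\sqrt n$, are asymptotically orthonormal by the law of large numbers and Lemma 1 in the appendix. With $v_j=1+\sum_{l\le j}\mu_l^2$, orthogonalization gives

$$q_j=\Big(\frac{v_{j-1}}{nv_j}\Big)^{1/2}\Big\{\xi_j+\frac{\mu_j}{v_{j-1}}\Big(\mathbf 1-\sum_{l<j}\mu_l\xi_l\Big)\Big\}+o_p(1).$$

The share of $\|q_j\|^2$ not explained by $\xi_j$ tends to $\mu_j^2/v_j$. By exchangeability, this has mean at most $1/j$.

### 2.2 Gaussian Coupling at Every Depth

Let $J=J_n\subset[k]$ be a deterministic set of $r\ge1$ levels. For an $n\times r$ matrix $G=(g_j)_{j\in J}$ of independent $\mathrm{No}(0,1)$ entries, define $\widetilde Q_J$ by

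$$\tilde q_j=\frac1{\sqrt n}\Big(\sqrt{1-j/n}\;\xi_j+\sqrt{j/n}\;g_j\Big).$$

**Theorem 1.** *Let $J\subset K\subset[k]$ be deterministic, with $|K|=o(n)$ and $r^{-1}\sum_{j\in J}1/j\to0$. A draw from $\Pi$ can be coupled with $G$ so that $G$ is independent of $(\vartheta,\Xi_K)$ and*

$$r^{-1}\|Q_J-\widetilde Q_J\|_F^2\to0\quad\text{in probability}.\tag{1}$$

*If instead $r/n\to\alpha>0$, then (1) fails for every coupling in which $G$ is independent of $(\vartheta,\Xi_J)$.*

The condition on $\sum 1/j$ only removes the fixed levels treated above. It holds whenever $r\to\infty$ or $\min J\to\infty$.

For $1\ll j\ll n$, the theorem says that $q_j$ is nearly two-valued. At depth $j\approx tn$, the entries of $\sqrt n\,q_j$ follow a mixture of two normals with common variance $t$. The earlier levels together supply the Gaussian part, which can be taken independent of any $o(n)$ prescribed partitions.

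### 2.3 Convergence to Haar Measure

For laws of $n\times r$ matrices, let $d(Y,Y')^2=\inf r^{-1}E\|Y-Y'\|_F^2$, with the infimum over couplings. Let $U_{n,r}$ be uniform on the Stiefel manifold.

**Theorem 2.** *For any sequence of nonempty sets $J\subset[k]$,*

$$d(Q_J,U_{n,r})\to0\quad\text{if and only if}\quad\frac1r\sum_{j\in J}\Big(1-\frac jn\Big)\to0 .$$

Thus the prior becomes Haar only at depth $n-o(n)$. The same phenomenon holds for classical random matrices.

**Theorem 3.** *Let $X$ have i.i.d. entries from a fixed sub-Gaussian law with mean zero and variance one, conditioned on full rank. Then (1) holds with $\xi_j=x_j$, for all $J\subset K$ with $|K|=o(n)$.*

*In particular, let $P$ project onto the orthogonal complement of $n-r$ independent vectors with such entries. If $1\le r=o(n)$, then $P$ can be coupled with a uniform projection $P^*$ of rank $r$ so that $\|P-P^*\|_F^2=o_p(r)$. For random signs and $r/n\to\alpha\in(0,1)$, no such coupling exists.*

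## 3 Constructing the Coupling

The construction has three steps:

(i) Approximate $Q_J$ by a bounded number of noisy multiplications with the columns outside $K$.

(ii) Bound the likelihood ratio between these iterates and those obtained when the multiplying matrix is Gaussian.

(iii) Use rotational invariance in the Gaussian case, and the transport inequality of Talagrand (1996), to obtain a coupling.

Step (i) cannot find the last columns unaided. We therefore start it from Gaussian noise containing a small multiple of those columns. The iteration preserves this multiple and removes most of the noise, while the likelihood cost of supplying it stays small.

Comparing noisy dynamics through a likelihood ratio follows the idea of Dembo et al. (2021). Moment-based universality for iterations with a fixed number of vectors is developed by Lovig et al. (2025). Backhausz and Szegedy (2019) used entropy to show that approximate eigenvectors of random regular graphs are Gaussian. The estimates needed here are proved in the appendix.

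## 4 Example: Denoising Several Factors

One reason to use a multi-scale prior is to let some levels inform the estimation of others. Suppose we observe $A=\sqrt{\lambda n}\,Q_J+E$, where $E$ is standard Gaussian, $\lambda>0$ is fixed and $\vartheta$ is known. Suppose also that the partitions at all levels in $K\setminus J$ are revealed. The Bayes risk is

$$\mathcal R(\lambda)=r^{-1}E\big\|Q_J-E(Q_J\mid A,\vartheta,\Xi_{K\setminus J})\big\|_F^2 .$$

Let $\mathrm{mmse}(t,\lambda)$ be the Bayes risk under $\Pi_0$ for estimating the scalar $z=\sqrt{1-t}\,\xi_{1,1}+\sqrt t\,g$ from $(\sqrt\lambda z+e,\vartheta)$, where $g,e$ are independent standard normals.

**Theorem 4.** *Under the assumptions for (1),*

$$\mathcal R(\lambda)=\frac1r\sum_{j\in J}\mathrm{mmse}(j/n,\lambda)+o(1).$$

The formula also applies to $J=K=\{j\}$, along any sequence $j\to\infty$. Hence estimating each factor from its own column of $A$ is asymptotically optimal. Neither the other observed factors nor the revealed partitions reduce the limiting risk.

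## 5 Discussion

Two problems remain open: (i) our coupling controls an average over columns and gives no rate, and the optimal rate is unknown; (ii) for linearly many columns, a limiting description must account for orthogonality. For modeling, the results suggest that dependence between levels has to be built into the law of $X$ if it is to persist beyond the first few columns.

## Appendix

### Preliminary Lemmas

We write "whp" for "with probability tending to one". Call $\zeta$ *$B$-standard* if it has mean zero, variance one and $Ee^{\zeta^2/B^2}\le3$, where $B\ge2$. Put $\bar p_j=\min(p_j,1-p_j)$. The entries of $\xi_j$ are $B$-standard when $\bar p_j\ge B^{-2}$.

The following facts hold for independent $B$-standard entries, uniformly in their laws.

- **(F1)** A matrix with both dimensions $O(n)$ has norm $O(\sqrt n)$ whp. An $n\times r$ matrix $\Omega$ with $r=o(n)$ has $\|\Omega^{\rm T}\Omega/n-I\|=o_p(1)$ (Vershynin, 2012).
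- **(F2)** The singular values of an $n\times n$ matrix, divided by $\sqrt n$, have limiting density $\pi^{-1}\sqrt{4-s^2}$ on $[0,2]$. This is a case of the Marchenko–Pastur law, which holds for independent standardized entries under Lindeberg's condition (Bai and Silverstein, 2010, Theorem 3.10).
- **(F3)** If the vectors $\zeta,\zeta'$ are equal or independent, then $\operatorname{var}(\zeta^{\rm T}M\zeta')\le C_B\|M\|_F^2$. The projection of $\zeta$ on a fixed $d$-dimensional space has squared norm at least $d/2$, except with probability $2e^{-c_Bd}$ (Rudelson and Vershynin, 2013).

**Lemma 1.** *We have $1/Z_\vartheta=O_p(1)$. If $j_0\to\infty$ and $j_0\le k$, then $\|P_{j_0}\mathbf 1\|^2=o_p(n)$.*

*Proof.* A subspace of dimension $d$ is parameterized by $d$ coordinates, so it contains $x_j$ with probability at most $(1-\bar p_j)^{n-d}$ (Odlyzko, 1988). Exposing the columns in increasing order of $\bar p_j$ gives

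$$\log(1/Z_\vartheta)\le\sum_{i\le k}-\log\{1-e^{-(n-i+1)\bar p_{(i)}}\}.$$

The first two terms are $O_p(1)$, because $\Pi(n\bar p_{(1)}<c)\le2c$. The variable $2\bar p_{(i)}$ is stochastically at least $\mathrm{Beta}(i,n-i+1)$, and $-\log(1-e^{-x})\le Cx^{-2}$. The remaining terms therefore have total expectation at most

$$C\sum_{i=3}^n\frac{n^2}{(i-1)(i-2)(n-i+1)^2}=O(1).$$

For every event $\mathcal E$ and $c>0$,

$$\Pi(\mathcal E)\le\Pi(Z_\vartheta<c)+\Pi_0(\mathcal E)/c.\tag{2}$$

Thus statements in probability pass from $\Pi_0$ to $\Pi$, also after independent randomness is added. We use this throughout.

Finally, let $l<j_0$ maximize $|\mu_l|$. Then $\|P_{j_0}\mathbf 1\|\le\|\xi_l\|/|\mu_l|$, where $\|\xi_l\|^2=O_p(n)$ and $|\mu_l|\to\infty$ in probability. ∎

The next proof adapts the delocalization argument of Erdős et al. (2009).

**Lemma 2.** *If $m=o(n)$ and $J_0\subset\{j\in[k]:j>n-m\}$, then $\max_i\|e_i^{\rm T}Q_{J_0}\|=o_p(1)$.*

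*Proof.* Assume $J_0$ is nonempty and fix $\kappa\in(0,1/10)$. For large $B$, the set $S=\{l\le n-m:\bar p_l\ge B^{-2}\}$ has at least $(1-\kappa/4)n$ elements whp. Work under $\Pi_0(\cdot\mid\vartheta)$. Complete $\Xi_S$ to a square matrix with random signs. By (F2), whp there is a subspace of $\mathbb R^S$ of dimension at least $3\kappa n/4$ on which $\|\Xi_S\beta\|\le2\kappa\sqrt n\|\beta\|$.

Let $\Xi^{(i)}$ be $\Xi_S$ without row $i$. Let $E_i$ be the spectral subspace of $\Xi^{(i)\rm T}\Xi^{(i)}$ for $[0,4\kappa^2n]$, intersected with $\mu_S^\perp$. By the min–max principle, whp $\dim E_i\ge\kappa n/2$ for all $i$. Row $i$ is independent of $E_i$. By (F3), whp its projection $\beta_i$ on $E_i$ satisfies $\|\beta_i\|^2\ge\kappa n/4$ for all $i$.

Any unit vector $v$ in the span of $Q_{J_0}$ is orthogonal to $X_S\beta_i=\Xi_S\beta_i$. Hence

$$|v_i|\,\|\beta_i\|^2\le\|\Xi^{(i)}\beta_i\|\le2\kappa\sqrt n\,\|\beta_i\|.$$

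So $|v_i|\le4\sqrt\kappa$, and $\kappa$ is arbitrary. ∎

Put $\psi(x)=\min(x^2,|x|^3)$, and note that $\psi(x+y)\le8\psi(x)+8\psi(y)$.

**Lemma 3.** *Let $\zeta$ have independent $B$-standard entries, and let $\mathcal A$ be a matrix with $d$ rows, columns $\mathcal A_e$ and norm at most $L_0$. Let $f$ be the density of $\mathcal A\zeta+g$, where $g\sim\mathrm{No}(0,I_d)$ is independent of $\zeta$. Let $\phi$ be the density of $\mathrm{No}(0,\Sigma)$, where $\Sigma=I+\mathcal A\mathcal A^{\rm T}$. For every $z$, with $\theta=\mathcal A^{\rm T}\Sigma^{-1}z$,*

$$\log\frac{f(z)}{\phi(z)}\le C_{B,L_0}\sum_e\{\psi(\|\mathcal A_e\|)+\psi(\theta_e)\}.$$

*Proof.* Tilt the law of $(\zeta,g)$ by $\exp\langle\Sigma^{-1}z,\mathcal A\zeta+g\rangle$. The coordinates remain independent. Let $\Lambda_e(t)=\log Ee^{t\zeta_e}$, and let $\chi_e$ be the characteristic function of the tilted $\zeta_e$. By Fourier inversion, the tilted density of $\mathcal A\zeta+g$ is at most

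$$(2\pi)^{-d}\int e^{-\|u\|^2/2}\prod_e|\chi_e(\langle\mathcal A_e,u\rangle)|\,du .$$

Undo the tilt and use $z^{\rm T}\Sigma^{-1}z=\|\Sigma^{-1}z\|^2+\|\theta\|^2$. With $w_e(s)=e^{s^2/2}|\chi_e(s)|$ and $u\sim\mathrm{No}(0,\Sigma^{-1})$, we obtain

$$\frac{f(z)}{\phi(z)}\le\exp\Big[\sum_e\{\Lambda_e(\theta_e)-\theta_e^2/2\}\Big]\;E\prod_ew_e(\langle\mathcal A_e,u\rangle).\tag{3}$$

Taylor's formula for $|t|\le1$ and sub-Gaussianity for $|t|>1$ give $\Lambda_e(t)-t^2/2\le C\psi(t)$.

If $|\theta_e|\le1$, the tilted variable has bounded fourth moment and variance at least $1-C|\theta_e|$. Then $|\chi_e(s)|^2\le1-(1-C|\theta_e|)s^2+Cs^4$. Since always $|\chi_e|\le1$, in all cases

$$w_e(s)\le\exp\{\tfrac12s^2\min(1,C|\theta_e|+C|s|)\}.$$

Omit zero columns and write $\Sigma^{-1/2}\mathcal A_e=\tau_ev_e$, with $\|v_e\|=1$ and $0<\tau_e\le\min(1,\|\mathcal A_e\|)$. Put $\rho=L_0^2/(1+L_0^2)<1$ and $c_e=\tau_e^2/\rho$. Then $\sum_ec_ev_ev_e^{\rm T}\preceq I$. Under this condition, the geometric Brascamp–Lieb inequality (Ball, 1989) gives

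$$E\prod_ew_e(\tau_e\langle v_e,g\rangle)\le\prod_e\{Ew_e(\tau_eg_1)^{1/c_e}\}^{c_e}.$$

Here the decomposition of $I$ is completed using constant functions.

Apply $e^{xy}\le1+ye^x$, valid for $y\in[0,1]$, with $x=\rho g_1^2/2$. Because $\rho<1$, each expectation on the right is at most $1+C\{\min(1,|\theta_e|)+\tau_e\}$. The logarithm of the last factor in (3) is thus at most

$$C\sum_e\tau_e^2\{\min(1,|\theta_e|)+\tau_e\}\le C'\sum_e\{\tau_e^3+\min(1,|\theta_e|)^3\}.$$

Since $\min(1,|x|)^3\le\psi(x)$, the lemma follows. ∎

### Proof of Theorem 1

**Step 1: grouping the levels.** It suffices to find couplings with arbitrarily small limiting error in probability along a further subsequence of any subsequence. We may therefore assume that the empirical law of $\{j/n:j\in J\}$ converges to some $\nu$. Choose $m=o(n)$ so that the fraction of $J$ above $n-m$ tends to $\nu\{1\}$. Choose $j_0\to\infty$, with $j_0=o(n)$, so that the fraction below $j_0$ tends to zero.

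Fix a small $\delta$ with $\delta^{-2}$ an integer. Below, $C$ is absolute, while $C_\delta$ and the constants in $O_p$ may depend on $\delta$. Call level $j$ *regular* if $\bar p_j\ge B^{-2}$ and $|\mu_j|\le B$. Choose $B$ so that this has probability at least $1-\delta^2/2$. Define the following groups, omitting empty ones.

- Let $n_0=n-m$ and $J_0=\{j\in J:j>n_0\}$.
- For $1\le\ell\le\delta^{-2}$, let $n_\ell=(\ell-1)\delta^2n$. Let $J_\ell$ consist of the regular $j\in J$ with $j_0\le j\le(1-\delta)n$ and $n_\ell<j\le n_\ell+\delta^2n$.

Put $J_+=\bigcup_{\ell\ge1}J_\ell$ and $J'=J_+\cup J_0$. The expected fraction of $J$ outside $J'$ is at most $\delta^2+\nu[1-\delta,1)+o(1)$. For those columns, take fresh independent $g_j$. Since $\|q_j-\tilde q_j\|^2\le2+2\|\tilde q_j\|^2$ and $E_{\Pi_0}(\|\tilde q_j\|^2\mid\vartheta)=1$, inequality (2) shows that their contribution to (1) vanishes as $n\to\infty$ and then $\delta\to0$. It remains to treat $J'$.

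Let $S$ be the set of regular levels outside $K$. Let $R_\ell$ be the orthogonal projection in $\mathbb R^S$ onto vectors supported on levels at most $n_\ell$ and orthogonal to $\mu_S$. Choose $L=L(B)$ so that $\|\Xi_S\|\le L\sqrt n$ whp, and set

$$W_\ell=\frac{\Xi_SR_\ell}{L\sqrt n}=\frac{X_SR_\ell}{L\sqrt n},\qquad F_\ell=(I-W_\ell W_\ell^{\rm T})^h .$$

The range of $W_\ell$ lies in the span of the $x_l$ with $l\le n_\ell$. In particular, $W_\ell^{\rm T}Q_{J_0}=0$ for every $\ell$.

Whp, $\operatorname{rank}R_\ell\ge n_\ell-\delta^2n$. Put $c=\delta^2/2$. By completion to a square matrix, (F2) and the min–max principle, whp the restriction of $\Xi_S$ to the range of $R_\ell$ has at most $cn$ singular values below $c\sqrt n$. Fix $h$ with $(1-c^2/L^2)^h\le c$. Then whp

$$0\preceq F_\ell\preceq I,\qquad\operatorname{tr}F_\ell\le n-n_\ell+2\delta^2n.\tag{4}$$

**Step 2: a noisy iteration.** Let $\eta=\delta/h$. For each group, suppressing $\ell$ on the iterates, run

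$$V_s=W_\ell^{\rm T}U_{s-1}+\eta N_s,\qquad U_s=U_{s-1}-W_\ell V_s+\eta N_s',\qquad1\le s\le h.$$

Start from $U_0=\Xi_{J_\ell}$ if $\ell\ge1$, and from $U_0=H=\sqrt{\delta n}\,Q_{J_0}+N$ if $\ell=0$. All the matrices $N,N_s,N_s'$ are fresh standard Gaussian.

Form $Y\in\mathbb R^{n\times J'}$ from the columns of the final iterates $U_h$. Divide column $j$ by $\sqrt{n-j}$ if $j\in J_+$, and by $\sqrt{\delta n}$ if $j\in J_0$. We claim that whp

$$\|Y-Q_{J'}\|_F^2\le C\delta r.\tag{5}$$

Every divisor is at least $\sqrt{\delta n}$, so it suffices to bound the squared error before division by $C\delta^2nr$. The accumulated noise satisfies $\|U_h-F_\ell U_0\|_F\le4\delta\sqrt{n|J_\ell|}$ whp. For group $0$, we have $F_0H=\sqrt{\delta n}\,Q_{J_0}+F_0N$, and (4) gives $\|F_0N\|_F^2\le3\delta^2nr$ whp.

For $j\in J_\ell$ with $\ell\ge1$, the vector $\xi_j$ is independent of $(P_j,F_\ell)$ under $\Pi_0(\cdot\mid\vartheta)$. Apply (F3) to $\xi_j^{\rm T}P_j\xi_j$. On the full-rank event, $\operatorname{tr}P_j=n-j+1$. Also $\|P_jx_j-P_j\xi_j\|\le B\|P_{j_0}\mathbf 1\|$. Lemma 1 then gives

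$$\sum_{j\in J_+}\|P_j\xi_j-\sqrt{n-j}\,q_j\|^2=o_p(nr).\tag{6}$$

Since $F_\ell P_j=P_j$, (4) implies $0\preceq F_\ell-P_j\preceq I$ and $\operatorname{tr}(F_\ell-P_j)^2\le3\delta^2n$. By (F3), the sum of $\|(F_\ell-P_j)\xi_j\|^2$ over $J_+$ is at most $3\delta^2nr+o_p(nr)$. This proves (5).

**Step 3: the two-valued component.** Let $P_+$ project onto the span of $\Xi_{J_+}$. Let $\Gamma$ have columns $n^{-1/2}\sqrt{1-j/n}\,\xi_j$ for $j\in J_+$, and zero columns for $j\in J_0$. We first show that

$$\sum_{l\in J_+,\,j\in J'}\big(\langle\xi_l,q_j\rangle-\sqrt{n-j}\;\mathbb I\{l=j\}\big)^2=o_p(nr).\tag{7}$$

The diagonal terms are controlled by (6). For $l>j$, each term has $\Pi_0$-expectation at most one, taking $q_j=0$ if it is undefined. These terms total $O_p(r^2)$. For $l<j$, we have $\langle\xi_l,q_j\rangle=-\mu_l\langle\mathbf 1,q_j\rangle$, so these terms total at most $B^2r\|P_{j_0}\mathbf 1\|^2$. This proves (7).

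By (F1), $\Xi_{J_+}^{\rm T}\Xi_{J_+}/n=I+o_p(1)$ in operator norm. Hence (7) gives

$$\|P_+Q_{J'}-\Gamma\|_F^2=o_p(r).\tag{8}$$

**Step 4: the likelihood ratio.** Let $\omega=(\vartheta,\Xi_K)$. Let the record $\mathcal T$ consist of $\omega$, $H$ and all the iterates. We compare $\Pi$ with two other laws. Under $\Pi_1$, the matrix $X$ follows $\Pi_0$ and $H=N$. Under $\Pi_2$, we additionally replace $\Xi_S$ by an independent standard Gaussian matrix.

For a fixed record, define a vector $z$ and a linear map $\mathcal A$ on $\mathbb R^{n\times S}$ by

$$z=\eta^{-1}(V_s,\;U_{s-1}-U_s)_{\ell,s},\qquad\mathcal A\Theta=\frac1{\eta L\sqrt n}\big(R_\ell\Theta^{\rm T}U_{s-1},\;\Theta R_\ell V_s\big)_{\ell,s}.$$

Given $(\omega,H,\Xi_S)$, the density of the iterates is a constant times $\exp(-\|z-\mathcal A\Xi_S\|^2/2)$. Integrating over $\Xi_S$ shows that the likelihood ratio of $\mathcal T$ between $\Pi_1$ and $\Pi_2$ is exactly $f(z)/\phi(z)$ from Lemma 3. We claim that, under $\Pi$,

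$$\log\{f(z)/\phi(z)\}\le o_p(nr).\tag{9}$$

Call the $U_s$ *left matrices* and the $R_\ell V_s$ *right matrices*. Let $\Omega_\ell$ stack $\Xi_{J_\ell}$, or $N$ if $\ell=0$, above all the $N_s,N_s'$ of the group. Under $\Pi_0(\cdot\mid\vartheta)$, the entries of all the $\Omega_\ell$ are independent, $B$-standard and independent of $\Xi_S$.

Each left or right matrix equals $M\Omega_\ell$, where $M$ depends only on $(\vartheta,\Xi_S)$ and $\|M\|\le C_\delta$ whp. The one exception is that left matrices of group $0$ have the additional summand $\sqrt{\delta n}\,Q_{J_0}$. We record four consequences. Moments of $M\Omega_\ell$ are computed under $\Pi_0$ given $(\vartheta,\Xi_S)$.

*(a) Norms.* By (F1), all left and right matrices have norm at most $C_\delta\sqrt n$ whp. Thus $\|\mathcal A\|\le C_\delta$ and $\|z\|^2\le C_\delta nr$ whp.

*(b) Columns of $\mathcal A$.* The quantity $\|\mathcal A_{(i,l)}\|^2$ is at most $C_\delta/n$ times the sum of the squared norms of row $i$ of the left matrices and row $l$ of the right matrices. The norm of a row of $M\Omega_\ell$ has third moment $O(r^{3/2})$. By Lemma 2,

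$$\sum_{i,l}\|\mathcal A_{(i,l)}\|^3\le O_p(n^{1/2}r^{3/2})+C_\delta nr\max_i\|e_i^{\rm T}Q_{J_0}\|=o_p(nr).$$

*(c) Gram matrices.* Let $U,U'$ be two left matrices or two right matrices. Up to a Frobenius error $o_p(\sqrt r)$, the matrix $U^{\rm T}U'/n$ is a bounded multiple of $I$ if their groups agree, and zero otherwise.

For the terms $M\Omega_\ell$, the mean has this form and each entry has variance $O(1/n)$ by (F3). The additional summand in group $0$ contributes $\delta I$ and cross terms. Since $Q_{J_0}^{\rm T}W_\ell=0$, the cross terms are $n^{-1/2}$ times bounded combinations of $Q_{J_0}^{\rm T}\Xi_{J_\ell}$ for $\ell\ge1$, $Q_{J_0}^{\rm T}N$, $Q_{J_0}^{\rm T}N_s'$, and their transposes. The first has squared Frobenius norm $o_p(nr)$ by (7), and the others have $O_p(r^2)$.

*(d) Products.* A *product* is a matrix $n^{-1/2}UV^{\rm T}$, with $U$ left and $V$ right in the same group. Every product $\Theta$ satisfies $\sum_e\psi(\Theta_e)=o_p(nr)$.

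Indeed, $n^{-1/2}M\Omega_\ell\Omega_\ell^{\rm T}M'^{\rm T}$ has mean $|J_\ell|n^{-1/2}MM'^{\rm T}$, of squared Frobenius norm $O(r^2)$. Each centered entry is $n^{-1/2}$ times a sum of at most $r$ independent centered variables with bounded fourth moments. Its third absolute moment is $O\{(r/n)^{3/2}\}$, and these moments sum to $o(nr)$. The extra term in group $0$ is $\sqrt\delta\,Q_{J_0}\Omega_0^{\rm T}M'^{\rm T}$. Given $(\vartheta,X)$, its $(i,l)$ entry is centered Gaussian with variance at most $C_\delta\|e_i^{\rm T}Q_{J_0}\|^2$. The third moments sum to $o_p(nr)$ as in (b).

Now $\theta=(I+\mathcal A^{\rm T}\mathcal A)^{-1}\mathcal A^{\rm T}z$, and direct calculation gives

$$\mathcal A^{\rm T}z=\frac1{\eta^2L\sqrt n}\sum_{\ell,s}(2U_{s-1}-U_s)(R_\ell V_s)^{\rm T},$$

$$\mathcal A^{\rm T}\mathcal A\,\Theta=\frac1{\eta^2L^2n}\sum_{\ell,s}\big(U_{s-1}U_{s-1}^{\rm T}\Theta R_\ell+\Theta R_\ell V_sV_s^{\rm T}R_\ell\big).$$

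The first expression is a bounded linear combination of products. By (a) and (c), the second maps each product to such a combination, up to a Frobenius error $o_p(\sqrt{nr})$. Thus, for any fixed polynomial $p$, the matrix $p(\mathcal A^{\rm T}\mathcal A)\mathcal A^{\rm T}z$ satisfies the conclusion of (d).

Choose $p$ within $\epsilon$ of $1/(1+x)$ on the interval $[0,C_\delta^2]$ given by (a). Then $\sum_e\psi(\theta_e)\le C_\delta\epsilon^2nr+o_p(nr)$. As $\epsilon$ is arbitrary, (b) and Lemma 3 prove (9).

The likelihood ratio of $(X,\mathcal T)$ between $\Pi$ and $\Pi_1$ is

$$Z_\vartheta^{-1}\,\mathbb I\{\operatorname{rank}X=k\}\exp\big(\sqrt{\delta n}\,\langle H,Q_{J_0}\rangle-\delta n|J_0|/2\big).$$

Under $\Pi$, its logarithm is $\delta n|J_0|/2+o_p(nr)$. Let $\mathcal E$ be the event that this logarithm is at most $0.7\delta nr$ and the one in (9) is at most $0.2\delta nr$. Then $\Pi(\mathcal E)\to1$, and for large $n$

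$$\Pi(\mathcal T\in\cdot\mid\mathcal E)\le e^{\delta nr}\,\Pi_2(\mathcal T\in\cdot).\tag{10}$$

**Step 5: transport.** Because of the last added noise, $(I-P_+)Y$ has full column rank almost surely. Write its polar decomposition as $\Phi T$, with $\Phi^{\rm T}\Phi=I$ and $T$ positive definite.

Under $\Pi_2$ given $\omega$, the law of $Y$ is invariant under orthogonal maps fixing $\Xi_{J_+}$. To see this, apply the map to $\Xi_S$, $H$ and every $N_s'$. Hence $\Phi$ is a uniform frame in $\ker P_+$. For a fresh standard Gaussian $G'$, put

$$\widehat G=\Phi\{G'^{\rm T}(I-P_+)G'\}^{1/2}+P_+G'.$$

Under $\Pi_2$, this matrix is standard Gaussian given $\omega$. Under $\Pi$, the second moments of a Wishart matrix give $\|\widehat G-\sqrt n\,\Phi\|_F^2=O_p(r^2)$.

Talagrand's inequality states that a law with relative entropy $D$ to the standard Gaussian can be coupled to it with mean squared distance at most $2D$. By (10) and the chain rule, the law of $\widehat G$ given $(\omega,\mathcal E)$ has average relative entropy at most $\delta nr$. On $\mathcal E$, we can therefore construct $G_{J'}$, standard Gaussian given $(\omega,\mathcal E)$, with

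$$E\big(\|G_{J'}-\widehat G\|_F^2\mid\mathcal E\big)\le2\delta nr.\tag{11}$$

Off $\mathcal E$, draw $G_{J'}$ independently. With the fresh columns from Step 1, this gives a standard Gaussian $G$ independent of $\omega$.

It remains to identify $T$. Let $\Delta=\operatorname{diag}(\sqrt{j/n})_{j\in J'}$. We have

$$T^2=Y^{\rm T}Y-(P_+Y)^{\rm T}(P_+Y),\qquad\Delta^2=Q_{J'}^{\rm T}Q_{J'}-\Gamma^{\rm T}\Gamma+o_p(1),$$

where the error is in operator norm. By (5), (8) and Cauchy–Schwarz, the trace norm satisfies $\|T^2-\Delta^2\|_1\le C\sqrt\delta\,r$ whp. For positive semidefinite matrices, $\|T-\Delta\|_F^2\le\|T^2-\Delta^2\|_1$ (Powers and Størmer, 1970).

Insert these bounds in $Y=P_+Y+\Phi T$, and apply Markov's inequality to (11). With probability at least $1-2\sqrt\delta-o(1)$,

$$\|Q_{J'}-\Gamma-n^{-1/2}G_{J'}\Delta\|_F^2\le C\sqrt\delta\,r.$$

The matrix $\Gamma+n^{-1/2}G_{J'}\Delta$ differs from $\widetilde Q_{J'}$ by at most $m\|\Xi_{J_0}\|_F^2/n^2=o_p(r)$ in squared norm. Letting $\delta\to0$ proves (1).

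**Step 6: sharpness.** Suppose $r/n\to\alpha>0$. Under $\Pi_0(\cdot\mid\vartheta)$, the entries of $\sqrt n\,\widetilde Q_J$ are independent and standardized. Lindeberg's condition holds in probability, since the $\xi_{i,j}$ have one unconditional law with finite variance. The squared singular values of $\widetilde Q_J$ therefore follow a nondegenerate Marchenko–Pastur law in the limit, also under $\Pi$ by (2). Since

$$\|Q_J-\widetilde Q_J\|_F^2\ge\sum_i\{s_i(\widetilde Q_J)-1\}^2,$$

where $s_i$ denotes the $i$th singular value, (1) fails. ∎

### Proof of Theorem 2

Suppose the average of $1-j/n$ tends to zero. This average is at least $(r-1)/(2n)$, so $r=o(n)$. Most of $J$ lies above $n/2$, so Theorem 1 applies with $K=J$. The matrix $\widetilde Q_J$ is within $o_p(\sqrt r)$ of $G/\sqrt n$ in Frobenius norm. By (F1), so is the uniform frame $G(G^{\rm T}G)^{-1/2}$. Distances between frames are at most $2\sqrt r$, so $d(Q_J,U_{n,r})\to0$.

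Conversely, $d(Q_J,U_{n,r})^2\ge r^{-1}\sum_{j\in J}d(q_j,U_{n,1})^2$. It suffices to rule out a subsequence with $j/n\to t<1$ and $d(q_j,U_{n,1})\to0$. Along such a subsequence, the empirical law of the entries of $\sqrt n\,q_j$ would converge to $\mathrm{No}(0,1)$ in probability. For bounded $j$ this is impossible, since there are at most $2^j$ values.

If $j\to\infty$, consider the event $p_j\in[1/4,3/4]$, which has probability $1/2$. On it, Theorem 1 and the law of large numbers show that the empirical law approaches that of $\sqrt{1-t}\,\xi+\sqrt t\,g$, with $\xi$ standardized and two-valued. These laws form a compact family. None is normal, since dividing characteristic functions would then make $\xi$ normal. This is a contradiction. ∎

### Proof of Theorem 3

In the proof of Theorem 1, take $\mu_j=0$, $j_0=1$ and every level regular. That proof and Lemma 2 use the regular entries only as independent $B$-standard variables. The quantity $P_{j_0}\mathbf 1$ enters only multiplied by some $\mu_j$, so it is not needed. The largest atom of the entry law is some $b<1$, and the argument of Lemma 1 gives $Z\ge\prod_{i\ge1}(1-b^i)>0$. This proves (1).

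For the projection, take $k=n$ and let $J$ be the last $r$ levels. The square matrix is nonsingular whp (Rudelson and Vershynin, 2008), and then $P=Q_JQ_J^{\rm T}$. The first part of the preceding proof gives the coupling.

For random signs, $P$ takes at most $2^{n^2}$ values. If $r/n\to\alpha\in(0,1)$, a Frobenius ball of radius $\epsilon\sqrt n$ has uniform measure at most $(C_\alpha\epsilon)^{r(n-r)}$, by the metric entropy bound for the Grassmannian (Szarek, 1982). For small $\epsilon$, a union bound shows that whp $P^*$ is farther than $\epsilon\sqrt n$ from every possible value of $P$. ∎

### Proof of Theorem 4

Put $\omega'=(\vartheta,\Xi_{K\setminus J})$. Given $\vartheta$, the relative entropy of $\Pi$ to $\Pi_0$ is $\log(1/Z_\vartheta)=O_p(1)$. A law with relative entropy $D$ to a product law on $d$ coordinates can be coupled to it with expected Hamming distance at most $\sqrt{dD/2}$ (Marton, 1986).

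Apply this given $\omega'$, independently of $G$. It yields $\Xi_J^*$, which has the product law given $\omega'$ and differs from $\Xi_J$ in $O_p(\sqrt{nr})$ entries. Columns with $\bar p_j\ge B^{-2}$ have entries bounded by $B$. The other columns contribute negligibly as $B\to\infty$, as in Step 1. Hence $\|\Xi_J-\Xi_J^*\|_F^2=o_p(nr)$.

Define $Q^*$ as $\widetilde Q_J$ with $\Xi_J^*$ in place of $\Xi_J$. The variables $r^{-1}\|Q^*\|_F^2$ are uniformly integrable, so $E\|Q_J-Q^*\|_F^2=o(r)$. Given $\omega'$, the entries of $Q^*$ are independent. Its Bayes risk is therefore $\mathcal R^*(\lambda)=r^{-1}\sum_{j\in J}\mathrm{mmse}(j/n,\lambda)$.

For random $u,u'\in\mathbb R^d$ and an independent standard Gaussian $e$, the differential entropies of $u+e$ and $u'+e$ differ by at most

$$C(d+E\|u\|^2+E\|u'\|^2)^{1/2}(E\|u-u'\|^2)^{1/2}$$

(Polyanskiy and Wu, 2016). Apply this given $\omega'$ and use Cauchy–Schwarz. The conditional mutual informations in the two denoising models then differ by $o(nr)$.

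The derivative of mutual information in $\lambda$ is half the minimum mean squared error (Guo et al., 2005). Thus $\int_0^\lambda(\mathcal R-\mathcal R^*)\to0$ for every $\lambda$. The function $\mathcal R$ is nonincreasing. The derivative of a scalar minimum mean squared error is minus the mean squared posterior variance, and is at most $C/\lambda^2$ in absolute value (Guo et al., 2011). So the functions $\mathcal R^*$ are locally equicontinuous. Averaging over short intervals on either side of $\lambda$ gives $\mathcal R(\lambda)-\mathcal R^*(\lambda)\to0$. ∎
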